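# A Sharp Moment-Disturbance Threshold for an Asymmetric, Thrust-Limited Quadrotor UAV Starting Near Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large a moment disturbance a quadrotor unmanned aerial vehicle (UAV) can withstand when each rotor thrust lies in $[0,F]$. The vehicle is a drag-free rigid body with arm length $d$, rotor torque-to-thrust ratio $c$, and principal moments $J_1<J_2<J_3$ about its two arms and its thrust axis. Let

$$\delta^*=F(d\sin\theta+c\cos\theta),\qquad \sin^2\theta=\frac{J_3(J_2-J_1)}{J_2(J_3-J_1)},$$

and assume $2cF\le\delta^*\le dF$. For small initial angular velocities, feedback can keep the angular velocity bounded if the disturbance bound is below $\delta^*$, and no causal controller can do so if it is above $\delta^*$. Below a slightly smaller explicit bound, the error from a constant-velocity position command can also be kept bounded, provided that the force disturbance is less than the weight and $F$ exceeds an explicit value. For the vehicle studied by Lee, Leok and McClamroch, the two bounds differ by 0.03%, and they are 5.8 times the largest disturbance that the rotors can cancel in every direction. The controllers that reach these limits let the vehicle tumble, and they give up attitude tracking.

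## I. INTRODUCTION

A quadrotor UAV generates roll and pitch moments through the lever arms of its rotors, but it generates a yaw moment only through their reaction torques. Its authority in yaw is therefore much weaker than in roll and pitch.

Robust tracking controllers on $\mathsf{SE}(3)$ are constructed by Lee, Leok and McClamroch [1]. For force and moment disturbances with known bounds, they give ultimate bounds on the tracking errors that can be made arbitrarily small. The moment disturbance is dominated directly by the control moment, and the rotor thrusts are unlimited. For the disturbance bound in their example, this calls for a thrust range of 125 N on a rotor that hovers at 10.6 N.

Input limits have been addressed since then. Global tracking with bounded thrust and torque is obtained in [2], with robustness to small perturbations. Attitude regulation with bounded torques under large disturbances is achieved in [3], under a restriction on the moving average of the disturbance.

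Motion with a deficient moment has also been studied. Attenuation of unmatched disturbances in Euler's equations is analyzed in [4]. Multicopters that give up attitude and hover while spinning are developed in [5], where aerodynamic drag limits the spin. We are not aware of earlier work that identifies the largest persistent, unstructured moment disturbance that a saturated quadrotor can survive.

In this paper, we add rotor limits to the model of [1] and ask how far its conclusions can be carried by any controller. Under the assumptions on the inertia stated in Section II, and for initial states near rest, the moment disturbance bound $\delta_R$ has three regimes. Let $\delta_0$ be the radius of the largest ball of available moments.

- If $\delta_R<\delta_0$, the ultimate error from a constant attitude command can be made arbitrarily small.
- If $\delta_0<\delta_R<\delta^*$, it cannot, but the angular velocity can be kept bounded.
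- If $\delta_R>\delta^*$, the angular velocity can be driven to infinity against every causal controller.

The main contribution is the exact value of $\delta^*$, together with a position controller that nearly attains it when enough thrust is available. The term $dF\sin\theta$ scales with the square root of $J_2-J_1$. In the example of [1], a 3% difference between $J_1$ and $J_2$ makes 27% of the roll authority available against yaw disturbances.

Several of our tools are classical. These are the invariant planes of Euler's equations, which are familiar from controllability theory [6], the flips of a body spinning about its intermediate axis [7], averaging over torque-free motion [8], extremal aiming [9], and smoothed relay feedback [10], [1]. The additional step is to show that, near those planes, resisting the disturbance and flying the vehicle take place at different times, so that they do not compete for the rotors.

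Section II describes the model. Sections III and IV treat the attitude and the position controlled flight modes, and Section V evaluates the results for the vehicle of [1]. All proofs are in the Appendix.

## II. QUADROTOR DYNAMICS MODEL

### A. Equations of Motion

Let $x,v\in\mathbb R^3$ be the position and velocity, $R\in\mathsf{SO}(3)$ the attitude, $\Omega$ the body angular velocity, and $\Pi=J\Omega$ the body angular momentum. The model of [1] is

$$\dot x=v,\qquad m\dot v=mge_3-fRe_3+\Delta_x,\tag{1}$$

$$\dot R=R\hat\Omega,\qquad \dot\Pi=\Pi\times\Omega+M+\Delta_R,\tag{2}$$

where $\hat\Omega y=\Omega\times y$. The total thrust is $f=\sum_i f_i$ and the moment is $M=\sum_i f_iw_i$, with

$$w_1=(0,d,-c),\quad w_2=(-d,0,c),\quad w_3=(0,-d,-c),\quad w_4=(d,0,c).\tag{3}$$

Here $c>0$ is the constant $c_{\tau f}$ of [1]. The disturbances are measurable, with $\|\Delta_x\|\le\delta_x$ and $\|\Delta_R\|\le\delta_R$. As in the example of [1], we take $J=\mathrm{diag}(J_1,J_2,J_3)$ with $J_1<J_2<J_3$.

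### B. Rotor Limits

We require $0\le f_i\le F$. A *causal controller* is any rule that assigns such measurable thrusts to each initial state and disturbance, so that disturbances that agree almost everywhere on $[0,t]$ produce the same motion on $[0,t]$. It may have memory, be discontinuous, and measure the current disturbance.

For $p\in\mathbb R^3$ and $\varphi\in\mathbb R$, the maximum of $p\cdot M+\varphi(f-2F)$ over the admissible thrusts is

$$\begin{aligned}H(p,\varphi)&=\frac F2\sum_{i=1}^4|w_i\cdot p+\varphi|\\&=F\max\{d|p_2|,|\varphi-cp_3|\}+F\max\{d|p_1|,|\varphi+cp_3|\}.\end{aligned}\tag{4}$$

Write $h(p)=H(p,0)$ and $\Phi(p,\varphi)=H(p,\varphi)-\delta_R\|p\|$. Each controller below selects $(p,\varphi)$ and a constant $\epsilon>0$, and applies

$$f_i=\frac F2\left(1-\frac{w_i\cdot p+\varphi}{|w_i\cdot p+\varphi|+\epsilon}\right).\tag{5}$$

These thrusts are admissible. Since $\xi^2/(|\xi|+\epsilon)\ge|\xi|-\epsilon$, they satisfy

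$$p\cdot(M+\Delta_R)+\varphi(f-2F)\le-\Phi(p,\varphi)+2F\epsilon.\tag{6}$$

### C. Disturbance Thresholds

Define $\beta=J_1^{-1}-J_3^{-1}$, and define $\theta\in(0,\pi/2)$ by

$$s=\sin\theta=\sqrt{(J_1^{-1}-J_2^{-1})/\beta},\qquad k=\cos\theta.\tag{7}$$

The results involve three constants:

$$\delta_0=\frac{2cdF}{\sqrt{d^2+2c^2}},\qquad \delta^*=F(ds+ck),\qquad \delta_1=\frac{\delta^*}{\sqrt{1+c^2k^2/d^2}}.\tag{8}$$

Throughout, we assume that

$$2c\le ds+ck\le d,\tag{9}$$

so that $\delta_0<\delta_1<\delta^*$. For any given $J$, condition (9) holds when $c/d$ is small.

The angle $\theta$ locates two planes that are invariant under torque-free motion. Let

$$n_\pm=(\pm s,0,k),\qquad \ell_\pm(\Pi)=n_\pm\cdot\Pi,\qquad q=\ell_+\ell_-,\qquad \nabla q=\ell_-n_++\ell_+n_-.\tag{10}$$

We have $\Pi\times\Omega=\beta(-k^2\Pi_2\Pi_3,\ \Pi_1\Pi_3,\ -s^2\Pi_1\Pi_2)$. With $\sigma=\beta sk$, it follows that

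$$\dot\ell_\pm=\mp\sigma\Pi_2\ell_\pm+n_\pm\cdot(M+\Delta_R),\tag{11}$$

$$\dot\Pi_2=\frac{\beta}{4sk}(\ell_+^2-\ell_-^2)+e_2\cdot(M+\Delta_R).\tag{12}$$

In particular, $\dot q=\nabla q\cdot(M+\Delta_R)$.

## III. ATTITUDE CONTROLLED FLIGHT MODE

### A. Attitude Tracking Errors

Fix a constant command $R_d$, and let $\Psi=\frac12\mathrm{tr}[I-R_d^TR]$. We first determine when the ultimate bound can be reduced at will. Part (i) below is the argument of [1] adapted to (5).

**Proposition 1** (Limits on the Ultimate Bound).

(i) If $\delta_R<\delta_0$, there is a neighborhood of $(R_d,0)$ with the following property. For every $b>0$, some admissible feedback achieves $\limsup_{t\to\infty}(\Psi+\|\Omega\|^2)\le b$ from that neighborhood, for all disturbances.

(ii) If $\delta_R>\delta_0$, there is a constant disturbance under which every admissible input gives

$$\limsup_{t\to\infty}\|\Omega\|^2\ge\frac{2(\delta_R-\delta_0)}{J_3-J_1}.$$

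(iii) Let $\delta_R>2cF$ and $\Delta_R\equiv\delta_Re_3$. Consider any admissible motion with bounded $\Omega$, and let $\phi\in[0,\pi]$ be the upper limit, as $t\to\infty$, of the rotation angle between $R$ and $R_d$. Then $\phi>0$, and

$$\liminf_{T\to\infty}\frac1T\int_0^T\|\Omega\|^2dt\ge\frac{2(\delta_R-2cF)}{J_2-J_1},\tag{13}$$

$$\cot\frac\phi2\le\frac{J_3-J_1}{2J_1}+\frac{J_2-J_1}{J_1}\cdot\frac{\sqrt2\,dF+\delta_R}{\delta_R-2cF}.\tag{14}$$

*Proof.* Given in Appendix B.

Thus a nearly symmetric vehicle that survives a disturbance well above its yaw authority must rotate quickly and through large angles. The remaining question is whether it can survive at all.

### B. Divergence Under Large Disturbances

**Proposition 2** (Impossibility Above $\delta^*$). Let $\delta_R>\delta^*$ and $0<\gamma<\delta_R-\delta^*$. There is $r>0$ such that, for every causal controller and every initial state with $\|\Pi(0)\|\le r$, some piecewise constant $\Delta_R$, together with $\Delta_x=0$, gives

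$$\liminf_{t\to\infty}\frac{J_3\Omega_3(t)}{t}\ge\gamma.$$

If $\delta_R>\delta^*/k$, the same conclusion holds with $\gamma=k\delta_R-\delta^*$ for the constant disturbance $\delta_Re_3$ and every admissible input.

*Proof.* Given in Appendix C.

This result applies to every flight mode. By its last statement, restricting the disturbance to be constant and known in advance could raise the threshold by at most the factor $1/k$.

### C. A Controller That Attains the Threshold

Choose a large constant $\Lambda$, and let $y=\Pi/\Lambda$. The controller applies (5) with $\varphi=0$, and it switches at most once. Until $\|\Pi\|$ first equals $\Lambda$, it uses

$$p=\ell_-(\Pi)\,n_-,\qquad\epsilon=\epsilon_1.\tag{15}$$

From then on, it uses

$$p=(\|y\|-1)\frac{y}{\|y\|}+q(y)\nabla q(y),\qquad\epsilon=\epsilon_2.\tag{16}$$

**Proposition 3** (Boundedness Below $\delta^*$). Let $\delta_R<\delta^*$. There are positive constants $\Lambda,\epsilon_1,\epsilon_2,r$ such that, under (15) and (16), $\|\Pi(0)\|\le r$ implies $\|\Pi(t)\|\le\frac32\Lambda$ for all $t\ge0$ and all disturbances.

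*Proof.* Given in Appendix E.

After the switch, the motion stays near the planes $q=0$. A free motion there consists of long spins about the intermediate axis, separated by short flips. During a flip, $\nabla q$ is nearly parallel to $n_+$ or $n_-$. These directions are tilted from the yaw axis toward the roll axis, and the authority along them is exactly $\delta^*$. During a spin, $\nabla q$ is nearly zero, so the disturbance hardly affects $q$ and the rotors are free for other tasks.

## IV. POSITION CONTROLLED FLIGHT MODE

We now use the spins to support the weight of the vehicle. The thrust axis sweeps the plane normal to the angular momentum, so modulating the thrust produces a mean force in that plane. A force out of the plane is obtained by slowly tilting the angular momentum.

### A. Position Tracking Errors

Let $x_d(t)$ be a command with $\ddot x_d=0$, and define $e_x=x-x_d$ and $e_v=v-\dot x_d$. For a commanded force $A$ and a commanded unit vector $L_d\perp A$, define the angular momentum error $e_L=Ry-L_d$. The controller has an internal state $z\in\mathbb R^3$ that accumulates the force error:

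$$\Lambda\dot z=-fRe_3-A+u,\qquad u=-\frac{\nu z}{\|z\|+\epsilon_2}.\tag{17}$$

### B. Position Tracking Controller

The controller applies (5) in three stages.

*1) Spin-up.* Until the first time $t_1$ at which $\|\Pi\|=\Lambda$, use

$$p=\ell_-(\Pi)\,n_-+\min\{\Pi_2-\tfrac12(\delta_1-\delta_R)t,\ 0\}\,e_2,\qquad\varphi=0,\qquad\epsilon=\epsilon_1.\tag{18}$$

*2) Alignment.* At $t_1$, set $z=0$ and $L_d=Ry$. For all later times, use (17) and

$$p=R^Te_L+q(y)\nabla q(y),\qquad\varphi=-z\cdot Re_3,\qquad\epsilon=\epsilon_2.\tag{19}$$

Keep $A=0$, and move $L_d$ along a shortest great-circle arc at speed $\nu/\Lambda$ until it reaches $e_2$ at a time $t_2$.

*3) Position control.* For $t\ge t_2$, let $P=me_v-\Lambda z$, and set

$$\begin{gathered}Y=\kappa\omega^2m\,(e_x-e_x(t_2))-\omega P(t_2),\qquad S=\omega P+Y,\\ A=-mge_3-S,\qquad L_d=\frac{e_1\times A}{\|e_1\times A\|}.\end{gathered}\tag{20}$$

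No stage measures a disturbance or an acceleration.

**Proposition 4** (Boundedness of the Position Controlled Flight Mode). Suppose that

$$\delta_R<\delta_1,\qquad\delta_x<mg,\qquad F>\frac\pi4(mg+\delta_x)+\frac{\pi\delta_R}{2d}.\tag{21}$$

For each $a>0$, there are positive parameters $\nu,\Lambda,\epsilon_1,\epsilon_2,\kappa,\omega$ and constants $r,b>0$ with the following property. If $\|\Pi(0)\|\le r$ and $\|e_x(0)\|+\|e_v(0)\|\le a$, then the controller (17)–(20) gives

$$\|e_x(t)\|+\|e_v(t)\|+\|\Omega(t)\|\le b$$

for all $t\ge0$, all initial attitudes, and all disturbances.

*Proof.* Given in Appendix F.

Boundedness carries over to any command whose position and velocity differ by bounded amounts from a uniform straight motion. This includes the helix of [1].

Suppose that the last two conditions of (21) hold at $\delta_R=\delta^*$. Then Propositions 2 and 4 place the threshold for boundedness of $(e_x,e_v,\Omega)$ in $[\delta_1,\delta^*]$. We do not close this gap, which arises only in the spin-up stage.

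## V. NUMERICAL EXAMPLES

The values below are evaluations of the preceding formulas, not simulations. The vehicle of [1] has

$$J=\mathrm{diag}(0.0820,\,0.0845,\,0.1377)\ \mathrm{kg\,m^2},\qquad m=4.34\ \mathrm{kg},$$

$$d=0.315\ \mathrm m,\qquad c=8.004\times10^{-3}\ \mathrm m,\qquad\delta_x=4.34\ \mathrm N.$$

Then $s=0.2704$, $k=0.9627$, and (9) holds. In SI units,

$$\delta_0=0.01600\,F,\qquad\delta_1=0.09287\,F,\qquad\delta^*=0.09290\,F.$$

*Case I (given disturbance).* Take $\delta_R=2$ Nm, as in [1].

| Rotor limit | Conclusion for initial states near rest |
|---|---|
| $F\le21.5$ N | No causal controller keeps $\Omega$ bounded. |
| $F\ge21.6$ N | $\Omega$ can be kept bounded. |
| $F\ge47$ N | $e_x$, $e_v$ and $\Omega$ can be kept bounded. |
| $F\le125$ N | The ultimate bound on $\Psi+\Vert\Omega\Vert^2$ cannot be made arbitrarily small. |
| $F\ge126$ N | That bound can be made arbitrarily small. |

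At $F=47$ N, Proposition 1(iii) shows that large, fast rotations are unavoidable. Under a constant yaw disturbance of 2 Nm, any motion with bounded $\Omega$ has a long-run root-mean-square rate above 31 rad/s, and its attitude error repeatedly exceeds $95^\circ$.

*Case II (given rotors).* For $F\ge69$ N, a thrust-to-weight ratio of about 6.5, the thrust condition in (21) holds for every $\delta_R\le\delta^*$. The threshold for the position controlled flight mode is then determined to about 0.03%, and it is $5.8\,\delta_0$.

These are limits of the model of [1], which has no aerodynamic drag or rotor lag. The constants $\Lambda$, $r$ and $b$ in Propositions 3 and 4 come from compactness, and we do not estimate them. We also do not decide the case $\delta_R=\delta^*$, or the threshold for recovery from an arbitrary initial spin.

## APPENDIX

### A. Properties of the Available Moments

By (9), we have $2c\le d$ and $ds\ge ck$. Hence (4) gives

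$$h(n_\pm)=\delta^*,\qquad h(e_2)=dF\ge\delta^*,\qquad h(e_3)=2cF.$$

Checking the vertices $f_i\in\{0,F\}$ gives $\|M\|\le\sqrt2\,dF$. We write $C_0=\sqrt2\,dF+\delta_R$. Four further properties are needed.

**(H1)** $\min_{\|p\|=1}h(p)=\delta_0$.

Scale $p$ so that $h(p)=F$, and let $\xi\in[0,\frac12]$ and $1-\xi$ be the two maxima in (4). Then

$$\|p\|^2\le\frac{\xi^2+(1-\xi)^2}{d^2}+\frac{\xi^2}{c^2}.$$

The right side is convex in $\xi$. Since $2c\le d$, it is largest at $\xi=\frac12$, where it equals $F^2/\delta_0^2$. Equality holds for $p$ parallel to $(c,c,d)$.

**(H2)** $h(p)\le\delta^*\|p\|$ on the cone $\mathcal C$ of nonnegative combinations of $n_+$ and $n_-$.

A unit vector of $\mathcal C$ is $(\pm\sin\vartheta,0,\cos\vartheta)$ with $0\le\vartheta\le\theta$, and there

$$h=F\max\{d\sin\vartheta+c\cos\vartheta,\ 2c\cos\vartheta\}.$$

The first entry increases up to $\arctan(d/c)$, and it exceeds $d$ on $[\arctan(d/c),\pi/2)$. By (9), it is therefore increasing on $[0,\theta]$. Both entries are thus at most $ds+ck$.

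**(H3)** $h(p)\ge\delta_1\|p\|$ for $p=p_nn_-+p_2e_2$.

Here $h(p)=F\max\{d|p_2|,ck|p_n|\}+Fds|p_n|$. If $d|p_2|\le ck|p_n|$, this equals $\delta^*|p_n|\ge\delta_1\|p\|$. On each remaining sector of a quadrant, $h$ is linear and positive. Its minimum over the unit arc of that sector is attained at an endpoint, where it equals $\delta_1$ or $dF$.

**(H4)** For $0\le\lambda\le1$, we have $H(p,\varphi)\ge\lambda dF(|p_1|+|p_2|)+2(1-\lambda)F|\varphi|$.

This is a convex combination of two lower bounds, obtained by keeping the first entries or the second entries of the maxima in (4).

### B. Proof of Proposition 1

*a) Small disturbances.* Let $e_R=\frac12(R_d^TR-R^TR_d)^\vee$, where $\vee$ inverts the hat map. We use the standard relations [1]

$$\dot\Psi=e_R\cdot\Omega,\qquad\|\dot e_R\|\le\|\Omega\|,\qquad\|e_R\|^2=\Psi(2-\Psi).$$

Put $\gamma=\delta_0-\delta_R$. Fix a small $r\le1$, and suppose that $\|\Pi(0)\|\le r$ and $\Psi(0)\le1$. For $0<\kappa\le r$, apply (5) with $p=\Pi+\kappa e_R$, $\varphi=0$ and $2F\epsilon=\gamma\kappa^2/4$.

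While $\|p\|\le2r$, the terms $\Pi\times\Omega+\kappa\dot e_R$ of $\dot p$ are $O(r^2)$, so their norm is at most $\gamma/4$. By (6) and (H1), $\frac d{dt}\|p\|\le-\gamma/2$ whenever $\kappa^2\le\|p\|\le2r$. Hence $\|p\|\le\kappa^2$ from time $4r/\gamma$ on, and at that time $\Psi\le1+O(r^2)\le\frac32$. Afterwards,

$$\dot\Psi\le\|e_R\|\left(\frac{\kappa^2}{J_1}-\frac{\kappa\|e_R\|}{J_3}\right).$$

For small $\kappa$, this gives $\limsup(\Psi+\|\Omega\|^2)=O(\kappa^2)$, which proves (i).

*b) Angular velocity.* Subtracting $\frac12(J_1+J_3)I$ from $J$ shows that

$$\|\Pi\times\Omega\|\le\tfrac12(J_3-J_1)\|\Omega\|^2.\tag{22}$$

Take a unit vector $n$ with $h(n)=\delta_0$, and let $\Delta_R=\delta_Rn$. Then

$$n\cdot\dot\Pi\ge\delta_R-\delta_0-\tfrac12(J_3-J_1)\|\Omega\|^2.$$

If $\Omega$ is unbounded, (ii) is immediate. Otherwise the time average of the left side tends to zero, and (ii) follows. For $\Delta_R=\delta_Re_3$, the same argument applied to

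$$\dot\Pi_3\ge\delta_R-2cF-\tfrac12(J_2-J_1)\|\Omega\|^2$$

gives (13).

*c) Attitude error.* We may assume $\phi<\pi$. Take $\phi'\in(\phi,\pi)$. For large $t$, a continuous unit quaternion $(\eta_0,\eta)$ of $R_d^TR$ can be chosen with $\eta_0\ge\cos(\phi'/2)$ and $\|\eta\|\le\sin(\phi'/2)$. From $2\dot\eta=\eta_0\Omega+\eta\times\Omega$ and (22),

$$\begin{aligned}2\frac d{dt}(\eta\cdot\Pi)&=\eta_0\,\Omega\cdot\Pi+\eta\cdot(\Pi\times\Omega)+2\eta\cdot(M+\Delta_R)\\&\ge\sin\frac{\phi'}2\left[\left(J_1\cot\frac{\phi'}2-\frac{J_3-J_1}2\right)\|\Omega\|^2-2C_0\right].\end{aligned}$$

If the coefficient of $\|\Omega\|^2$ is not positive, (14) holds for $\phi'$. Otherwise it follows by averaging in time and using (13). Letting $\phi'\downarrow\phi$ proves (iii). ∎

### C. Proof of Proposition 2

*a) The disturbance.* Let $\alpha=(\delta_R-\delta^*-\gamma)/\delta_R$. Suppose that $p\in\mathcal C\setminus\{0\}$, and that $\Delta_R=\delta_R\bar n$ for a unit vector $\bar n$ within distance $\alpha$ of $p/\|p\|$. By (H2), every admissible moment satisfies

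$$p\cdot(M+\Delta_R)\ge\gamma\|p\|.\tag{23}$$

Given a smooth function $W(\Pi)$ with $\nabla W\in\mathcal C\setminus\{0\}$, set $\bar n$ equal to the current value of $\nabla W/\|\nabla W\|$. Hold it until this unit vector has moved by $\alpha$, and then reset it. By causality, a reset does not alter the earlier motion. This defines a disturbance recursively, and (23) holds with $p=\nabla W$.

The reset times cannot accumulate while $\Pi$ stays in a compact subset of the domain of $W$, because the normalized gradient is then Lipschitz in time. Note also that $\|\Pi(t)\|\le r+C_0t$.

*b) Leaving rest.* First use

$$W_1=k\Pi_3-\sqrt{s^2\Pi_1^2+r^2}.$$

Its gradient lies in $\mathcal C$ and has norm in $[k,1]$, and $W_1(0)\ge-2r$. Since $\|\Pi\times\Omega\|\le\beta\|\Pi\|^2$,

$$\dot W_1\ge k\gamma-\beta(r+C_0t)^2.$$

Choose $t_1>0$ with $\beta(2C_0t_1)^2\le k\gamma/2$, and then $r<\min\{C_0t_1,\,k\gamma t_1/4\}$. It follows that $W_1(t_1)>0$, so $\ell_+$ and $\ell_-$ are both positive at $t_1$.

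*c) Divergence.* For $t\ge t_1$, use $W_2=\sqrt{\ell_+\ell_-}$ on the set where $\ell_\pm>0$. By (10), $\nabla W_2\in\mathcal C$, and its third component is $k(\ell_++\ell_-)/(2W_2)\ge k$. The gyroscopic term does not change $W_2$, so (23) gives $\dot W_2\ge k\gamma$.

On each bounded time interval, $\Pi$ therefore stays in a compact subset of the domain of $W_2$, and the construction continues for all time. Finally,

$$k\Pi_3=\tfrac12(\ell_++\ell_-)\ge W_2\ge k\gamma(t-t_1).$$

For the last statement, note that $e_3\cdot p\ge k\|p\|$ on $\mathcal C$. Thus $\Delta_R\equiv\delta_Re_3$ satisfies (23) with $\gamma=k\delta_R-\delta^*$, and steps b) and c) apply without resets. ∎

### D. Properties of the Torque-Free Motion

Let $\tau=\Lambda t$, and denote $d/d\tau$ by a prime. Equation (2) becomes

$$R'=R\,\widehat{J^{-1}y},\qquad y'=y\times J^{-1}y+\Lambda^{-2}(M+\Delta_R).\tag{24}$$

The *free motion* is (24) without its last term. It conserves $Ry$ and $q(y)$. Its phase portrait is classical [7]. If $q\ne0$, then $y$ is periodic. On each sphere $\|y\|=\text{const}>0$, the set $q=0$ consists of the points $\pm\|y\|e_2$ and four heteroclinic orbits between them.

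We write $\langle\cdot\rangle$ for the mean with respect to an invariant probability measure of the free motion. In this subsection, $q$ and $\ell_\pm$ are evaluated at $y$. The first lemma separates the contribution of the flips from that of the spins.

**Lemma 1.** Let $\gamma=\delta^*-\delta_R>0$. Let $\mu_j$ be invariant probability measures supported on $\{Ry=L_j,\ q=q_j\}$, where $L_j\to L$, $\|L\|=1$ and $q_j\to0$.

(i) Under every weak limit point of $(\mu_j)$, we have $y=\pm e_2$ and $Re_2=\pm L$ almost surely. Moreover, $Re_1$ and $Re_3$ are each uniformly distributed on the unit circle normal to $L$.

(ii) Let $X_j(R,y)\in\mathbb R^3\times\mathbb R$ be continuous, with $\|X_j\|\le\rho_j$ on the support of $\mu_j$. Then, for large $j$,

$$\big\langle\Phi\big(X_j+(q_j\nabla q,0)\big)\big\rangle_j\ge\langle\Phi(X_j)\rangle_j-o(1)\rho_j+\tfrac\gamma2|q_j|^{3/2}.$$

*Proof.* A weak limit is invariant and is supported on $\{Ry=L,\ q=0\}$. By Poincaré recurrence, it gives no mass to the heteroclinic orbits. Where $y=\pm e_2$, the free motion is a uniform rotation about $L$. This proves (i).

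Define $\ell=\max\{|\ell_+|,|\ell_-|\}=s|y_1|+k|y_3|$. By (i), $\langle\ell\rangle_j\to0$. Part (ii) is trivial when $q_j=0$, so assume $q_j\neq0$ and drop the index. Put $r_0=sk/4$. For large $j$, we have $\frac12\le\|y\|\le\frac32$ and $\sqrt{|q|}\le r_0/4$.

Consider a maximal time interval on which $\ell\le r_0$. There $y_1^2+y_3^2\le\frac1{16}$, so $\frac14\le|y_2|\le\frac32$. By (11), one of $|\ell_\pm|$ decays and the other grows, each at logarithmic rate $\sigma|y_2|$. Thus $\ell$ falls from $r_0$ to $\sqrt{|q|}$ and rises back to $r_0$, with $\ell\,d\tau=|d\ell|/(\sigma|y_2|)$. For $0<r_1\le r_0$, the integrals over this interval satisfy

$$\int\ell\,\mathbf 1_{\ell\le r_1}\,d\tau\le\frac{8r_1}\sigma,\qquad\int\ell\,d\tau\ge\frac4{3\sigma}\big(r_0-\sqrt{|q|}\big)\ge\frac{r_0}\sigma.$$

Sum over the intervals in one period of $y$. The mean of a function of $y$ equals the mean of its period averages, so

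$$\langle\ell\,\mathbf 1_{\ell\le r_1}\rangle\le\frac{8r_1}{r_0}\langle\ell\rangle.\tag{25}$$

Let $K$ be a Lipschitz constant of $\Phi$, and write $\tilde\Phi=\Phi(X+(q\nabla q,0))$. Where $\ell\le r_1$, we use $\|\nabla q\|\le2\ell$ to obtain

$$\tilde\Phi\ge\Phi(X)-2K|q|\ell.$$

Where $\ell>r_1$, equation (10) shows that $\nabla q$ is within $|q|/\ell\le|q|\ell/r_1^2$ of one of the vectors $\pm\ell n_+$, $\pm\ell n_-$. We also have $\Phi(\xi n_\pm,0)=\gamma|\xi|$ and $|\Phi(X)|\le K\rho$. Therefore, on this set,

$$\tilde\Phi\ge\Phi(X)-2K\rho+|q|\ell\left(\gamma-\frac{K|q|}{r_1^2}\right).$$

Integrate these two bounds, using (25) and $\mu\{\ell>r_1\}\le\langle\ell\rangle/r_1$:

$$\langle\tilde\Phi\rangle\ge\langle\Phi(X)\rangle-\frac{2K\langle\ell\rangle}{r_1}\rho+|q|\langle\ell\rangle\left[\gamma-\frac{K|q|}{r_1^2}-(\gamma+2K)\frac{8r_1}{r_0}\right].$$

Fix $r_1$ so that $(\gamma+2K)\,8r_1/r_0\le\gamma/4$. For large $j$, the bracket is at least $\gamma/2$. Since $\sqrt{|q|}\le\langle\ell\rangle$ and $\langle\ell\rangle\to0$, part (ii) follows. ∎

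The second lemma is a standard form of averaging. Let $\chi$ consist of $(R,y)$ and possibly further variables that the free motion leaves constant. Denote the free vector field by $Z$.

**Lemma 2.** Let $\mathcal V$ be a continuous first integral of $Z$, and let $\mathcal V_0>0$. Suppose that $\{\mathcal V\le2\mathcal V_0\}$ is compact, and that $\mathcal V$ is smooth and $G$ is continuous on this set. Suppose also that $\langle G\rangle>0$ for every ergodic invariant probability measure on $\{\mathcal V=\mathcal V_0\}$.

Given $C$, the following holds for all sufficiently small $\epsilon$ and sufficiently large $\Lambda$. If an absolutely continuous curve starts with $\mathcal V\le\mathcal V_0$ and satisfies

$$\|\chi'-Z(\chi)\|\le C\Lambda^{-2},\qquad\mathcal V'\le\Lambda^{-2}\big(C\epsilon-G(\chi)\big)\tag{26}$$

almost everywhere while $\mathcal V\le2\mathcal V_0$, then $\mathcal V<2\mathcal V_0$ along the whole curve.

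*Proof.* There is $T>0$ such that $\int_0^TG\,d\tau>0$ along every free orbit in $\{\mathcal V=\mathcal V_0\}$. Otherwise, there would be orbit segments of lengths tending to infinity on which $G$ has a nonpositive average. A weak limit of their occupation measures would be invariant, with $\langle G\rangle\le0$, and one of its ergodic components would contradict the hypothesis. By compactness, the integral is at least some $G_0>0$.

Suppose that the curve has $\mathcal V=\mathcal V_0$ at time $\tau_0$. For large $\Lambda$, the second inequality of (26) keeps $\mathcal V<2\mathcal V_0$ up to time $\tau_0+T$. By Gronwall's inequality, the curve stays within $O(\Lambda^{-2})$ of a free orbit during that time, uniformly in the starting point. Hence

$$\mathcal V(\tau_0+T)-\mathcal V_0\le\Lambda^{-2}(CT\epsilon-G_0/2)<0$$

for small $\epsilon$ and large $\Lambda$. Every excursion above $\mathcal V_0$ therefore lasts less than $T$, and it does not reach $2\mathcal V_0$. ∎

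### E. Proof of Proposition 3

*a) Lyapunov candidate.* Let $\gamma=\delta^*-\delta_R$, and define

$$\mathcal V=\tfrac12(\|y\|-1)^2+\tfrac12q(y)^2.$$

The vector $p$ in (16) is $\nabla\mathcal V$. By (6) and (24), the inequalities (26) hold with $G=\Phi(p,0)$ and $\epsilon=\epsilon_2$.

We claim that the hypothesis of Lemma 2 holds for all small $\mathcal V_0$. If not, there are ergodic measures $\mu_j$ on positive levels tending to zero, with $\langle G\rangle_j\le0$. By ergodicity, $Ry$ and $q$ are constant for each $\mu_j$, so Lemma 1 applies to a subsequence.

Take $X_j=\big((\|y\|-1)y/\|y\|,\,0\big)$ and $\rho_j=\big|\|y\|-1\big|$. Part (i) gives $\langle\Phi(X_j)\rangle_j=(dF-\delta_R+o(1))\rho_j$. Since $dF\ge\delta^*$, part (ii) gives

$$\langle G\rangle_j\ge(\gamma-o(1))\rho_j+\tfrac\gamma2|q_j|^{3/2}.$$

This is positive for large $j$, because $(\rho_j,q_j)\ne(0,0)$. The contradiction proves the claim. Fix such a level $\mathcal V_0\le\frac1{16}$, and choose $\epsilon_2$ and $\Lambda$ from Lemma 2.

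*b) Boundedness.* Before the switch, (6), (11) and (15) give

$$\tfrac12\tfrac d{dt}\ell_-^2\le\sigma\Lambda\ell_-^2-\gamma|\ell_-|+2F\epsilon_1,$$

where $\ell_-=\ell_-(\Pi)$. Choose $r\le\min\{\gamma/(2\sigma\Lambda),\,\Lambda\sqrt{2\mathcal V_0}\}$ and $\epsilon_1<\gamma r/(4F)$. The right side is negative at $|\ell_-|=r$, so $|\ell_-|\le r$ until the switch.

If the switch never occurs, then $\|\Pi\|<\Lambda$ for all time. If it occurs, then $\|y\|=1$ and $|q(y)|\le r/\Lambda$ at that instant, so $\mathcal V\le\mathcal V_0$. By Lemma 2, $\mathcal V<\frac18$ afterwards, and hence $\|y\|\le\frac32$. ∎

### F. Proof of Proposition 4

By (21), we can choose $D\in(\delta_x,mg)$ so that $B=mg+D$ satisfies $F>\frac\pi4B+\frac{\pi\delta_R}{2d}$. Put $\lambda=1-\pi B/(4F)\in(0,1)$. Then $\frac2\pi\lambda dF>\delta_R$, and we can choose $\nu>0$ such that

$$\tfrac2\pi\lambda dF\ge\delta_R+2\nu,\qquad\delta_x+2\nu<D.\tag{27}$$

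*a) Lyapunov candidate.* Consider (17) and (19), with any commands such that $L_d$ is absolutely continuous and

$$\|L_d\|=1,\qquad\|\dot L_d\|\le\nu/\Lambda,\qquad A\perp L_d,\qquad\|A\|\le B.\tag{28}$$

Let $\chi=(R,y,L_d,z)$, and define

$$\mathcal V=\tfrac12\big(\|e_L\|^2+\|z\|^2+q(y)^2\big).$$

Since $(Ry)'=\Lambda^{-2}R(M+\Delta_R)$, we have

$$\Lambda^2\mathcal V'\le p\cdot(M+\Delta_R)+\nu\|e_L\|+\varphi f-z\cdot A+z\cdot u.$$

Moreover, $|z\cdot A|\le B\|z\times L_d\|$ and $z\cdot u\le-\nu\|z\|+\nu\epsilon_2$. Together with (6), these bounds give (26) with $\epsilon=\epsilon_2$ and

$$G=\Phi(p,\varphi)-2F\varphi-\nu\|e_L\|-B\|z\times L_d\|+\nu\|z\|.$$

Neither $G$ nor the constant $C$ depends on $\Lambda$, $\epsilon_2$ or the command signals.

*b) Averaging.* Suppose that the hypothesis of Lemma 2 fails for ergodic measures $\mu_j$ on positive levels tending to zero. Each of $e_L,z,L_d,q$ is constant for each $\mu_j$. Along a subsequence, $\mu_j$ converges weakly and $L_d\to L$, so also $Ry\to L$. Apply Lemma 1 with

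$$X_j=(R^Te_L,\ -z\cdot Re_3),\qquad\rho_j=\|e_L\|+\|z\|.$$

By part (i), the limit measure has $\langle Re_3\rangle=0$. For all $\xi\in\mathbb R^3$, it also satisfies

$$\big\langle|\xi\cdot Re_1|+|\xi\cdot Re_2|\big\rangle=\tfrac2\pi\|\xi\times L\|+|\xi\cdot L|\ge\tfrac2\pi\|\xi\|,$$

$$\big\langle|\xi\cdot Re_3|\big\rangle=\tfrac2\pi\|\xi\times L\|.$$

The corresponding means under $\mu_j$ converge uniformly over $\|\xi\|\le1$, by equicontinuity. Hence $\langle\varphi\rangle_j=o(1)\rho_j$. From (H4), (27) and $\frac4\pi(1-\lambda)F=B$, we obtain

$$\langle\Phi(X_j)\rangle_j\ge2\nu\|e_L\|+B\|z\times L_d\|-o(1)\rho_j.$$

Part (ii) now gives

$$\langle G\rangle_j\ge(\nu-o(1))\rho_j+\tfrac12(\delta^*-\delta_R)|q_j|^{3/2}>0$$

for large $j$, which is a contradiction.

By Lemma 2, we can fix $\mathcal V_0\le\frac1{16}$, $\epsilon_2$ and $\Lambda$ such that a solution starting with $\mathcal V\le\mathcal V_0$ keeps $\mathcal V<2\mathcal V_0$ for as long as (28) holds. In particular, $\|z\|\le\frac12$ and $\|y\|\le\frac32$ during that time.

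*c) Spin-up and alignment.* Let $\gamma_1=\delta_1-\delta_R$, and let $p$ be given by (18), so that $p_2\le0$. While $\|\Pi\|\le\Lambda$, equations (6), (11), (12) and property (H3) give

$$\tfrac12\tfrac d{dt}\|p\|^2\le\sigma\Lambda\|p\|^2+\frac\beta{4sk}\|p\|^3-\frac{\gamma_1}2\|p\|+2F\epsilon_1.$$

Here we dropped the term $\frac{\beta}{4sk}p_2\ell_+^2$, which is not positive. Choose $r\le\Lambda\sqrt{2\mathcal V_0}$, and then $\epsilon_1$, small enough that the right side is negative at $\|p\|=r$.

Since $\|p(0)\|\le\|\Pi(0)\|\le r$, we have $|\ell_-(\Pi)|\le r$ and $\Pi_2\ge\gamma_1t/2-r$ throughout the first stage. Therefore $t_1\le2(\Lambda+r)/\gamma_1$, and $\mathcal V(t_1)\le r^2/(2\Lambda^2)\le\mathcal V_0$.

The commands of the second stage satisfy (28), and $t_2\le t_1+\pi\Lambda/\nu$. The acceleration in (1) is bounded. Hence $e_x$ and $e_v$ are uniformly bounded on $[0,t_2]$, and so is $P(t_2)$. These bounds do not depend on $\kappa$ or $\omega$.

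*d) Translational error dynamics.* For $t\ge t_2$, equations (1), (17) and (20) give $\dot P=-S+\Delta_x-u$. It follows that

$$\dot Y=\kappa\omega(S-Y+\omega\Lambda z),\qquad\dot S=\omega(-S+\Delta_x-u)+\dot Y.\tag{29}$$

Since $S(t_2)=0$, we have $L_d(t_2)=e_2$, so $L_d$ is continuous at $t_2$. Set $\kappa=\nu/(5D)$. Choose $\omega$ small enough that, for every possible value of $P(t_2)$,

$$\omega\|P(t_2)\|\le D,\qquad\omega\Lambda\le D,\qquad\frac{2\omega D}{mg-D}\le\frac\nu\Lambda.$$

*e) Boundedness.* At $t_2$, we have

$$\|S\|<D,\qquad\|Y\|<3D,\qquad\mathcal V<2\mathcal V_0.\tag{30}$$

Suppose that one of these inequalities first fails at a finite time $t_3$. On $[t_2,t_3]$, equation (29) gives $\|\dot Y\|\le5\kappa\omega D=\nu\omega$, and then $\|\dot S\|\le2\omega D$ by (27). Also, $\|A\|\le B$ and $\|e_1\times A\|\ge mg-D$, so

$$\|\dot L_d\|\le\frac{2\omega D}{mg-D}\le\frac\nu\Lambda.$$

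Thus (28) holds on $[t_1,t_3]$, and step b) gives $\mathcal V(t_3)<2\mathcal V_0$. Furthermore, almost everywhere on $[t_2,t_3]$,

$$\tfrac d{dt}\|S\|\le\omega(\delta_x+2\nu-\|S\|),\qquad\tfrac d{dt}\|Y\|\le\kappa\omega(2D-\|Y\|).$$

Hence $\|S(t_3)\|\le\delta_x+2\nu<D$ and $\|Y(t_3)\|\le2D$. This contradicts the definition of $t_3$, so (30) holds for all $t\ge t_2$.

The bound on $Y$ bounds $e_x$. The bounds on $P=(S-Y)/\omega$ and $z$ bound $e_v$, and the bound on $y$ bounds $\Omega$. All of them are uniform over the stated initial conditions and disturbances. ∎
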